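# Alternation Theorems for Constrained Approximation from Weak Chebyshev Spaces without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

Gehner [7, Theorem 5] characterized best Chebyshev approximations subject to bounds and interpolation conditions on the approximant and its derivatives. His criterion places the origin in the convex hull of at most $n+1$ vectors, and it requires a constraint qualification. He turned it into an alternation theorem [7, Theorem 6] under two further restrictions: the Haar condition, and the absence of constraints on derivatives.

These restrictions have since been relaxed in several ways. Facial reduction [3] and sequential multipliers [8] remove the qualification, but they give no alternation rule. Bounds that touch were treated by Taylor [17] for special kinds of contact, and by Xu [18, 19] for differentiable systems; [19] allows bounds on derivatives. Kamal [10] treated copositive approximation from strict Chebyshev spaces. In a weak Chebyshev space on an interval, without constraints, *some* best approximation alternates [9]; see also [6]. Characterizations of *all* best approximations by alternation are known for splines [15, 16] and for certain larger classes of weak Chebyshev spaces [5, 13].

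We replace the convex hull criterion by a necessary and sufficient alternation rule that holds for **every weak Chebyshev space and arbitrary consistent bounds**. It needs no constraint qualification, Haar condition or differentiability, and the bounds need not be continuous. The rule involves only signs, order and dimensions. Its basis is a structure theorem: the space of differences of feasible functions, multiplied by an explicit sign function, is again a weak Chebyshev space. To my knowledge both results are new.

Section 1 contains preliminaries, and Section 2 proves these two results. Section 3 gives a local form of the rule and strong uniqueness, for spaces that are Haar on a slightly larger interval and for functions lying between the bounds. Section 4 applies the rule to polynomials and splines with constraints on certain derivatives, including convex cubic splines. It also shows that no such rule can cover all derivative constraints. Section 5 treats rational approximation. The accounts of the older literature are partly from memory and serve only for attribution.

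## 1. Formulation and Preliminaries

Let $V$ be an $n$-dimensional space of real functions on a set $S$, with any norm. Let $T\subset S$ be a nonempty compact metric space on which $f$ and the members of $V$ are continuous. Given arbitrary $l,u:S\to[-\infty,\infty]$, consider the problem

$$\text{minimize } \|p-f\|_T\quad\text{over}\quad K=\{p\in V: l\le p\le u\text{ on }S\}. \tag{P}$$

This contains problem (1) of [7]. For each constrained derivative value $p^{(j)}(t)$ one adjoins to $T$ an index $s$ with $p(s)=p^{(j)}(t)$. Interpolation is the case $l(s)=u(s)$.

Throughout, $p^*\in K$, $e=p^*-f$, and $\tau=\|e\|_T>0$. A point $t\in T$ with $e(t)=\sigma\tau$, $\sigma=\pm1$, is an *error point of sign $\sigma$*. Put

$$W=\operatorname{span}(K-K),\qquad d=\dim W,\qquad w(s)=\max\{|q(s)|:q\in W,\ \|q\|\le1\}.$$

Call $s$ *fixed* if $w(s)=0$, that is, if all feasible functions agree at $s$. The other points are *free*, and they form the set $S^\circ$. For free $s$, the functional $\psi_s(q)=q(s)/w(s)$ has norm one on $W$.

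The slacks of $p\in K$ are $h_p(s,+1)=u(s)-p(s)$ and $h_p(s,-1)=p(s)-l(s)$. We write $h^*=h_{p^*}$. If $p$ lies in the relative interior $\operatorname{ri}K$, then for some $\delta>0$

$$h_p(s,\pm1)\ge\delta w(s)\qquad\text{for all }s\in S. \tag{1}$$

We use two compact subsets of the dual space $W^*$. The set $X$ consists of the functionals $q\mapsto\sigma q(t)$, where $t$ is an error point of sign $\sigma$. The set $Y$ consists of all limits of sequences $\sigma\psi_{s_\nu}$ with $s_\nu\in S^\circ$ and $h^*(s_\nu,\sigma)/w(s_\nu)\to0$.

The first theorem is a routine use of the known device of passing to the span of the feasible set (compare [3, 19]). No novelty is claimed for it.

**THEOREM 1.** *The following are equivalent:*

(i) *$p^*$ solves* (P);

(ii) *no $q\in W$ satisfies $v(q)<0$ for all $v\in X\cup Y$;*

(iii) *the origin is a convex combination of at most $d+1$ members of $X\cup Y$.*

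*Every member of $Y$ is nonpositive on $K-p^*$, and the origin is not in the convex hull of $Y$.*

*Proof.* Let $p\in K$. Where the slack is finite,
$$\sigma(p-p^*)(s)=h^*(s,\sigma)-h_p(s,\sigma).$$
Hence $v(p-p^*)\le0$ for $v\in Y$. By (1), $v(p-p^*)\le-\delta$ if $p\in\operatorname{ri}K$. This proves the last sentence.

If $p^*$ is not optimal, there is a better $p$ in $\operatorname{ri}K$, since that set is dense in $K$. Then $q=p-p^*$ violates (ii).

Conversely, let $q$ violate (ii). There is $\eta>0$ such that $h^*(s,\sigma)<\eta w(s)$ implies $\sigma q(s)\le0$. Otherwise a convergent subsequence would give $v\in Y$ with $v(q)\ge0$. Thus $p^*+\varepsilon q\in K$ for $0<\varepsilon\|q\|\le\eta$. Since $eq<0$ on the compact set of error points, $p^*+\varepsilon q$ is better than $p^*$ for small $\varepsilon$.

Separation and Carathéodory's theorem show that (ii) and (iii) are equivalent. Q.E.D.

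An $n$-dimensional space of functions on a totally ordered set is *weak Chebyshev* if no member takes nonzero values of alternating sign at $n+1$ increasing points. We use the theorem of Gantmacher and Krein, as stated in [11, Theorem 1.1(i)]: a space with basis $\phi_1,\dots,\phi_n$ is weak Chebyshev if and only if all nonzero determinants $\det(\phi_i(s_j))$, $s_1<\dots<s_n$, have the same sign. The statement there is for finite sets. It extends to any ordered set by restriction to finite subsets on which the space has full dimension.

Call a set of points *independent* if their evaluation functionals are linearly independent. Call it an *interpolation set* if these functionals form a basis of the dual space. Any two interpolation sets are joined by a sequence of exchanges of one point.

**LEMMA 1.** *An $n$-dimensional space, $n\ge1$, is weak Chebyshev if and only if*

$$(-1)^{|B\cap(x,y]|}\,q(x)q(y)\ge0 \tag{2}$$

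*whenever $x<y$, $B$ is an independent set of $n-1$ points, and $q$ is a member vanishing on $B$.*

*Proof.* Such a $q$ is a multiple of the determinant $D(s)$ formed from the points of $B$, in increasing order, followed by $s$. The ordered determinant of $B\cup\{s\}$ is $(-1)^{|\{t\in B:\,t>s\}|}D(s)$. So (2) says that the ordered determinants of $B\cup\{x\}$ and $B\cup\{y\}$ do not have opposite signs. By the exchange property, this is equivalent to the determinant condition. Q.E.D.

## 2. Linear Approximation from a Weak Chebyshev Space

In this section $S$ is a bounded subset of the real line and $V$ is weak Chebyshev on $S$. For a set $A$, let $K_A$ consist of those $p\in V$ that satisfy the bounds on $A\cap S$. Define

$$\rho(s)=n-\dim K_{(-\infty,s]}.$$

This nondecreasing function counts the dimensions removed by the constraints up to $s$.

We begin with a lemma on subspaces defined by a rate of vanishing. Given $h:S\to[0,\infty]$ and $A\subset S$, put

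$$L_A=\{q\in V:\ |q|\le\kappa h\text{ on }A\text{ for some }\kappa>0\}.$$

**LEMMA 2.** *Let $x<y$ be points of $S$, and put $I=S\cap(x,y]$, $J=S\setminus I$. Let $B$ be a set of $\dim L_S-1$ points that is independent for $L_S$. Suppose that $q_0\in L_S$ vanishes on $B$ and $q_0(x)q_0(y)\ne0$. Then*

$$L_I+L_J=V,\qquad \operatorname{sgn}\,q_0(x)q_0(y)=(-1)^{|B\cap I|+n-\dim L_I}.$$

*Proof.* Say that a subspace of codimension $m$ in $V$ has *type $c$* if it is a limit, in the Grassmann manifold, of subspaces $\{q:q(s_1)=\dots=q(s_m)=0\}$ of codimension $m$ with exactly $c$ of the $s_i$ in $I$. A subspace may have several types. The space $V$ has type $0$. Passing to the limit in (2) gives

$$(-1)^cq(x)q(y)\ge0\quad\text{if the line spanned by }q\text{ has type }c. \tag{3}$$

An *$A$-step* replaces a subspace $N$ by the kernel of a nonzero $v\in N^*$ that is a limit of multiples of evaluations at points $s_\nu\in A$.

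An $I$-step leads from type $c$ to type $c+1$, and a $J$-step from type $c$ to type $c$. To see this, suppose that $N^{(j)}\to N$ and that evaluation at $s$ is nonzero on $N$. Then
$$\{q\in N^{(j)}:q(s)=0\}\to\{q\in N:q(s)=0\},$$
which proves the claim when $v$ is an evaluation. In general $\{q\in N:q(s_\nu)=0\}\to\ker v$, and the subspaces of a given type form a closed set.

Next, *every subspace $N$ can be reduced to $N\cap L_A$ by $A$-steps*. Let $w_N(s)$ be the norm of evaluation at $s$ on $N$. If $N\not\subset L_A$, there are $s_\nu\in A$ with $w_N(s_\nu)>\nu h(s_\nu)$. A subsequence of the unit functionals $q\mapsto q(s_\nu)/w_N(s_\nu)$ converges, and its limit vanishes on $N\cap L_A$. Pass to the kernel of this limit and repeat.

Now choose a chain of $I$-steps $V=N_0\supset N_1\supset\dots\supset N_m=L_I$. For each $j=0,\dots,m$ we can reach $L_S=L_I\cap L_J$ by the route

$$V\xrightarrow{\ I\text{-steps}\ }N_j\xrightarrow{\ J\text{-steps}\ }N_j\cap L_J\xrightarrow{\ I\text{-steps}\ }L_S.$$

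So $L_S$ has each of the types

$$c_j=j+\dim(N_j\cap L_J)-\dim L_S.$$

Imposing the zeros in $B$ shows that the line spanned by $q_0$ has type $c_j+|B\cap I|$. By (3), all the $c_j$ have the same parity. But $c_{j+1}-c_j$ is $0$ or $1$, so all the $c_j$ equal $c_m=m=n-\dim L_I$. This gives the sign formula.

The equality $c_0=m$ reads $\dim L_J-\dim(L_I\cap L_J)=n-\dim L_I$, which means that $L_I+L_J=V$. Q.E.D.

**THEOREM 2.** *For a weak Chebyshev space $V$ and arbitrary bounds with $K\neq\emptyset$, the functions $(-1)^{\rho(s)}q(s)$, $q\in W$, form a weak Chebyshev space of dimension $d$.*

*Proof.* We may assume $d\ge1$. Choose $p^\circ\in\operatorname{ri}K$, and define the spaces $L_A$ with $h(s)=\min_\sigma h_{p^\circ}(s,\sigma)$. Introduce the convex cones

$$C_A=\{q\in V:p^\circ+\varepsilon q\in K_A\text{ for some }\varepsilon>0\}.$$

They satisfy

$$\dim C_A=\dim K_A,\quad C_{A\cup A'}=C_A\cap C_{A'},\quad L_A=C_A\cap(-C_A),\quad C_S=L_S=W.$$

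Let $B$ be a set of $d-1$ points independent for $W$, and let $q_0\in W$ vanish on $B$. Let $x<y$ satisfy $q_0(x)q_0(y)\ne0$, and define $I,J$ as in Lemma 2. By Lemmas 1 and 2, it suffices to prove

$$\rho(y)-\rho(x)=n-\dim L_I=n-\dim K_{(x,y]}. \tag{4}$$

By Lemma 2, each $q\in V$ can be written as $q=q_1+q_2$ with $q_1\in L_I$ and $q_2\in L_J$. If $q\in C_I$, then
$$q_2=q-q_1\in C_I\cap C_J=W\subset L_I.$$
Hence $C_I=L_I$, which gives the second equality in (4).

Put $C=C_{(-\infty,x]}$ and $C'=C_{(-\infty,y]}=C\cap L_I$. Note that $L_J\subset C$. If $q\in C$, then $q_1=q-q_2\in C\cap L_I=C'$. Therefore
$$\operatorname{span}C=\operatorname{span}C'+L_J.$$
Moreover $W\subset(\operatorname{span}C')\cap L_J\subset L_I\cap L_J=W$. Consequently

$$\rho(y)-\rho(x)=\dim C-\dim C'=\dim L_J-d=n-\dim L_I.$$

This proves (4). Q.E.D.

Without a constraint qualification, a bound may be active only in a one-sided limit. We therefore enlarge $S^\circ$. Whenever a real number $t$ is a limit of free points from the left or from the right, adjoin a symbol $t-$ or $t+$, respectively. Order the resulting set $\hat S$ in the natural way, with $t-<t<t+$. Define $\rho(t\pm)$ and $\psi_{t\pm}$ as one-sided limits along $S^\circ$.

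These limits exist. The function $\rho$ is monotone and takes finitely many values. If $\psi_s$ had distinct cluster points $v,v'$ from one side, both of norm one, there would be $q\in W$ with $v(q)>0>v'(q)$. This $q$ would change sign infinitely often, which is impossible.

For $q\in W$ and $z\in\hat S$ put

$$\hat q(z)=(-1)^{\rho(z)}\psi_z(q).$$

A strict alternation on $\hat S$ persists at nearby free points. So by Theorem 2 the functions $\hat q$ form a $d$-dimensional weak Chebyshev space $\hat W$ on $\hat S$.

A free point $s$ is a *contact of sign $\sigma$* if $h^*(s,\sigma)=0$. A symbol $t\pm$ is a contact of sign $\sigma$ if

$$\liminf_{s\to t\pm,\ s\in S^\circ}\frac{h^*(s,\sigma)}{w(s)}=0.$$

Every sequence in $S^\circ$ has a constant or strictly monotone subsequence. Hence $Y$ consists exactly of the functionals $\sigma\psi_z$ with $z$ a contact of sign $\sigma$. Contacts and free error points are called *active points*.

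Points $z_0<\dots<z_k$ of $\hat S$ determine the *gaps*

$$\Gamma_0=\{z:z<z_0\text{ or }z>z_k\},\qquad \Gamma_i=\{z:z_{i-1}<z<z_i\}\quad(1\le i\le k).$$

Let $G_i$ be the space of members of $\hat W$ that vanish outside $\Gamma_i$, and put $g_i=\dim G_i$. The space $\hat W$ and the function $\rho$ are determined by $V$ and the bounds. They do not depend on $f$ or $p^*$.

We can now state the main result.

**THEOREM 3.** *Let $V$ be weak Chebyshev on a bounded set $S\subset\mathbb R$, let the bounds be arbitrary, and let $p^*\in K$ have error $\tau>0$. Then $p^*$ solves* (P) *if and only if one of the following holds.*

(a) *Some error point is fixed, or is also a contact of the opposite sign.*

(b) *There are active points $z_0<\dots<z_k$, $k\ge1$, with signs $\sigma_0,\dots,\sigma_k$, such that*

$$k+g_0+g_1+\dots+g_k=d, \tag{5}$$

$$\sigma_i=(-1)^{1+g_i+\rho(z_i)-\rho(z_{i-1})}\,\sigma_{i-1},\qquad i=1,\dots,k. \tag{6}$$

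Condition (b) describes an alternation with $n+1$ places. Active points fill $k+1$ of them, dimensions removed by the constraints fill $n-d$, and functions supported in the gaps fill the rest.

*Proof.* Write $\hat\sigma_i=(-1)^{\rho(z_i)}\sigma_i$. Then (6) becomes $\hat\sigma_i=(-1)^{1+g_i}\hat\sigma_{i-1}$.

*Sufficiency.* In case (a), no feasible function has a smaller error at the point in question.

Suppose that (b) holds and $p^*$ is not optimal. Theorem 1 gives $q\in W$ with $\hat\sigma_i\hat q(z_i)<0$ for all $i$. In each $\Gamma_i$ choose an interpolation set of $g_i$ points for $G_i$. By adding a member of $G_i$ we can give $\hat q$ arbitrary values at these points, without changing it outside $\Gamma_i$.

By (6), the values can be chosen so that the resulting function alternates strictly on all the chosen points together with the $z_i$. By (5) there are $d+1$ of these points. This is impossible in $\hat W$.

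*Necessity.* Let $p^*$ be optimal, and suppose that (a) fails. By Theorem 1 there are active points and numbers $\lambda_i>0$ with

$$\sum_{i=0}^k\lambda_i\sigma_i\psi_{z_i}=0,\quad\text{that is,}\quad\sum_{i=0}^k\lambda_i\hat\sigma_i\hat q(z_i)=0\ \text{ for all }q\in W. \tag{7}$$

Choose such a relation with $k$ minimal. Then $k\ge1$, and at least one term belongs to an error point. Any $k$ of the functionals are independent. Otherwise we could subtract from (7) a multiple of a relation among them and obtain a shorter positive relation.

If two of the $z_i$ coincided, we would therefore have $k=1$ and opposite signs at one point, which is case (a). So we may assume $z_0<\dots<z_k$.

The space $Z$ of members of $\hat W$ vanishing at all the $z_i$ has dimension $d-k$. Let $B\subset\hat S$ be any interpolation set for $Z$. It contains no $z_i$. For $i<j$ put

$$B'=B\cup\{z_r:r\ne i,j\}.$$

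By (7), a member of $\hat W$ that vanishes on $B'$ and at one of $z_i,z_j$ lies in $Z$, and hence is zero. Thus $B'$ is an independent set of $d-1$ points, and a nonzero $\hat q$ vanishing on $B'$ has $\hat q(z_i)\hat q(z_j)\neq0$. Computing the sign of this product from (2) and from (7) gives

$$(-1)^{|B\cap(z_i,z_j)|+j-i-1}=-\hat\sigma_i\hat\sigma_j. \tag{8}$$

So the parity of $|B\cap(z_i,z_j)|$ does not depend on $B$. An exchange of one point changes this number by at most one, so the number itself does not depend on $B$. Taking consecutive indices, and then $(i,j)=(0,k)$, we see that none of the numbers $|B\cap\Gamma_r|$, $0\le r\le k$, depends on $B$.

To evaluate $|B\cap\Gamma_r|$, start from a maximal subset of $\hat S\setminus\Gamma_r$ that is independent for $Z$, and extend it to an interpolation set $B$. Restriction of $Z$ to $\hat S\setminus\Gamma_r$ has kernel $G_r$, so the starting set has $\dim Z-g_r$ points. Hence $|B\cap\Gamma_r|=g_r$ for this $B$, and therefore for every $B$.

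Summing over $r$ gives (5). Formula (8) for consecutive indices gives (6). Q.E.D.

The last part of this proof is related to the noncrossing decomposition of positroids [1], which are the matroids of weak Chebyshev spaces on finite sets.

*Example.* Let $S=T=[0,1]$, let $V$ be the quadratic polynomials, and require $0\le p(t)\le2t$. Suppose that $p^*(t)=t^2$ has exactly two error points $0<t_1<t_2$, with signs $+,-$. Here $d=2$, $\rho\equiv1$, and $w(s)$ has exact order $s$ at $0$. So $0+$ is a contact of sign $-$. The points $0+,t_1,t_2$ satisfy (b) with all $g_i=0$, and $p^*$ is optimal. The convex hull condition of [7] fails, because the evaluations at $0,t_1,t_2$ are independent.

## 3. Linear Approximation from a Haar Space

For Haar spaces the gap terms disappear, and $\rho$ can be computed one point at a time. Define the *multiplicity of the constraints at $t$* by

$$\mu(t)=n-\dim K_{(t-\delta,t+\delta)}\qquad\text{for all sufficiently small }\delta>0.$$

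The right side is monotone in $\delta$ and integer valued, so $\mu(t)$ is well defined. No derivatives are involved.

**THEOREM 4.** *Let $V\subset C[\alpha,\beta]$ be a Haar space, $S=[\alpha,\beta]$, and $T\subset(\alpha,\beta)$ compact. Suppose that bounds are imposed only on $T$, that $l\le f\le u$ there, and that $d\ge1$. Then*

$$d=n-\sum_t\mu(t),\qquad \rho(z)=\sum_{t<z}\mu(t)\quad(z\in\hat S). \tag{9}$$

*A feasible $p^*$ with error $\tau>0$ is optimal if and only if there are active points $z_0<\dots<z_d$ at which $(-1)^{\rho(z_i)}\sigma_i$ alternates. In that case there is $\gamma>0$ such that*

$$\|p-f\|_T\ge\tau+\gamma\|p-p^*\|\qquad\text{for all }p\in K.$$

*Proof.* We first show that (4) holds for all free $x<y$. Start with $N=W$. While $\dim N\ge2$, choose nonzero $q_x,q_y\in N$ with $q_x(x)=q_y(y)=0$. By the Haar condition there is $s$ with $q_x(s)q_y(s)\ne0$. Replace $N$ by $\{q\in N:q(s)=0\}$. This hyperplane contains neither $q_x$ nor $q_y$, so the evaluations at $x$ and $y$ remain nonzero on it. After $d-1$ steps we have the set $B$ and the function $q_0$ required for (4).

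There are only finitely many fixed points, and $w$ is continuous. By (1), $C_F=V$ for every compact set $F$ of free points. So $\mu$ vanishes at free points. Also, if $x<y$ are free, $n-\dim K_{(x,y]}$ equals $0$ when $(x,y)$ contains no fixed point, and equals $\mu(t)$ when $t$ is its only fixed point.

Now $\rho=0$ to the left of $T$ and $\rho=n-d$ to the right of $T$. Summing (4) over a partition by free points proves (9) for free $z$, and one-sided limits give the remaining cases. This argument has not used $l\le f\le u$.

Every fixed $t\in T$ has $\mu(t)>0$. Indeed, adding the constraint $p(t)=p^*(t)$ changes neither $K$ nor any other multiplicity. By (9) it does not change $\mu(t)$, and the new value is positive.

Let $t$ be an error point of sign $\sigma$. Since $l\le f\le u$, we have $h^*(s,-\sigma)\ge\tau/2$ near $t$. Hence none of $t-,t,t+$ is a contact of sign $-\sigma$. Choose $q\in V$ with $q(t)=\sigma$. For small $\varepsilon,\delta>0$, the function $p^*-\varepsilon q$ is an interior point of $K_{(t-\delta,t+\delta)}$. Thus $\mu(t)=0$ and $t$ is free. Case (a) of Theorem 3 is therefore excluded.

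Let $p^*$ be optimal, and take the minimal relation (7). It involves an error point $t$. Since $\psi_{t\pm}=\psi_t$, and none of $t-,t,t+$ has the opposite sign, it also involves a point other than these three. As $\alpha<t<\beta$, every gap then omits an interval of positive length. The Haar condition gives $g_i=0$ for all $i$, so $k=d$ and the signs alternate as stated.

Conversely, if such an alternation exists and $p^*$ is not optimal, Theorem 1 gives a member of $\hat W$ that alternates strictly at $d+1$ points. This is impossible.

Finally, the functionals in (7) span $W^*$, and all $\lambda_i$ are positive. By compactness of the unit sphere, there is $\gamma'>0$ with
$$\max_i\sigma_i\psi_{z_i}(q)\ge\gamma'\|q\|\qquad(q\in W).$$
For $q=p-p^*\ne0$ with $p\in K$, the contact terms are nonpositive. So the maximum occurs at an error point $z_i$, where
$$\sigma_i(p-f)(z_i)\ge\tau+\gamma'w(z_i)\|q\|.$$
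Take for $\gamma$ the least of the numbers $\gamma'w(z_i)$ over the error points in (7). Q.E.D.

## 4. Approximation with Constraints on Derivatives

The points of $S$ may stand for any linear functionals. Theorem 3 therefore applies to derivative constraints whenever the functionals can be ordered and signed so that $V$ stays weak Chebyshev.

Let $a=\xi_0<\xi_1<\dots<\xi_{M+1}=b$. Let $V$ be the space of splines of degree at most $m$, $m\ge1$, that are of class $C^{r_i}$ at $\xi_i$, where $0\le r_i\le m-1$ for $1\le i\le M$. Put $r_0=r_{M+1}=0$, so that

$$n-1=\sum_{i=0}^M(m-r_i).$$

Polynomials are the case $M=0$. Define $\epsilon_M=1$ and $\epsilon_{i-1}=(-1)^{m-r_i}\epsilon_i$. *Block $i$* is the following list of functionals:

$$\epsilon_i\,p^{(j)}(\xi_{i+1}-)\ \ (j=r_{i+1},\dots,m),\quad\text{then}\quad \epsilon_i(-1)^{m-j}p^{(j)}(\xi_i+)\ \ (j=m-1,\dots,r_i).$$

Let $S$ consist of $[a,b]$ followed by the entries of blocks $M,M-1,\dots,0$, placed at $b+1,b+2,\dots$. For an entry with a negative factor, upper and lower bounds change roles.

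**THEOREM 5.** *The spline space $V$ is weak Chebyshev on this set $S$. Consequently, for compact $T\subset[a,b]$, Theorem 3 applies to every consistent combination of*

(i) *arbitrary bounds on $p$;*

(ii) *arbitrary bounds on $p^{(m)}$ between the knots;*

(iii) *bounds on $p^{(m-1)}$ that are affine or absent on each knot interval;*

(iv) *bounds or interpolation conditions on any derivatives at $a$ and $b$, and on one-sided derivatives of order at least $r_i$ at $\xi_i$.*

*Proof.* The count is the one behind the Budan–Fourier theorem for splines [2, 12]. Strict alternation persists under small perturbations. So it suffices to consider $p$ whose one-sided derivatives of orders $0,\dots,m$ at the $\xi_i$ are all nonzero.

Let $v_i^\pm$ be the number of sign changes in $p^{(r_i)}(\xi_i\pm),\dots,p^{(m)}(\xi_i\pm)$. By the classical Budan–Fourier theorem, the number of zeros of a polynomial piece is at most the number of sign changes in $p,p',\dots,p^{(m)}$ at its left end minus the number at its right end. Add these bounds. The contributions of orders $0,\dots,r_i$ cancel at each interior knot, so $p$ has at most
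$$\sum_{i=0}^M(v_i^+-v_{i+1}^-)$$
sign changes on $[a,b]$.

Since $p^{(m)}$ is constant on each piece, block $i$ has exactly $v_{i+1}^-+(m-r_i-v_i^+)$ sign changes. The first entry of each block repeats the value preceding it in $S$. The total number of sign changes on $S$ is therefore at most $\sum(m-r_i)=n-1$.

On each piece $p^{(m)}$ is constant and $p^{(m-1)}$ is affine. Hence all the constraints (i)–(iv) are equivalent to bounds on $S$. Q.E.D.

This covers monotone or convex quadratic $C^1$ splines and convex cubic $C^1$ or $C^2$ splines, together with arbitrary restrictions on their range. For related results on Sobolev classes with a bound on the highest derivative, see [14].

*Example.* For convex cubic $C^2$ splines we have $d=n=M+4$ and $\rho\equiv0$. The entry belonging to $p''(\xi_i)$ is a contact of sign $(-1)^{M-i}$ when $(p^*)''(\xi_i)=0$. Suppose that $p^*$ is linear on $[\xi_i,\xi_{i+1}]$ and has error points of signs $+,-,+$ inside this interval. Follow them by the contacts at $\xi_{i+1}$ and $\xi_i$. Then $k=4$, $g_0=i$, $g_3=M-i$, and the other $g_j$ vanish. So (5) and (6) hold, and $p^*$ is optimal.

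Away from the knots and endpoints, Theorem 5 allows constraints at a single point only for the orders $0$ and $m$. No other order can be added.

**THEOREM 6.** *Let $T=[a,b]$, let $y\in(a,b)$ not be a knot, and let $1\le j\le m-1$. Impose the single constraint $(-1)^jp^{(j)}(y)\le0$. There are $f_1,f_2\in C[a,b]$ with the following properties.*

(i) *Each has norm $1$, attained exactly at $m+1$ points $x_0<y<x_1<\dots<x_m$ of the knot interval containing $y$, with value $(-1)^i$ at $x_i$. The points depend on the function.*

(ii) *The zero function is a best approximation to $f_1$ but not to $f_2$.*

*Thus the order and signs of the active points, together with the knot intervals in which they lie, do not determine optimality.*

*Proof.* Take $y=0$. Any such points are realized by a piecewise linear function, so only the points need to be chosen.

First take nodes $0=x_0<x_1<\dots<x_m$ in the knot interval, with Lagrange polynomials $\ell_i$. The coefficient of $t^j$ in $\prod_{r\ne i}(t-x_r)$ has strict sign $(-1)^{m-j}$, because at least $m-1\ge m-j$ of the nodes involved are positive. The denominator of $\ell_i$ has sign $(-1)^{m-i}$. Hence $(-1)^{i+j}\ell_i^{(j)}(0)>0$, and this remains true when $x_0$ is moved slightly to the left. Use the resulting nodes for $f_1$.

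A spline $p$ better than zero has $(-1)^ip(x_i)>0$ for all $i$. Lagrange's formula then gives $(-1)^jp^{(j)}(0)>0$, so $p$ is not feasible.

For $f_2$, fix a small $c>0$ and put

$$q(t)=-(t+c)\prod_{r=1}^{m-1}(r\varepsilon-t).$$

Then $(-1)^jq^{(j)}(0)=-\kappa\varepsilon^{m-1-j}+O(\varepsilon^{m-j})$ with $\kappa>0$. So $q$ is feasible for small $\varepsilon>0$. At $x_0=-2c$ and $x_i=(i-\tfrac12)\varepsilon$, $1\le i\le m$, it has sign $(-1)^i$. A small positive multiple of $q$ is therefore better than zero. Q.E.D.

## 5. Rational Approximation with Arbitrary Bounds

Let $\mathcal P,\mathcal Q$ be finite-dimensional subspaces of $C(T)$. Consider approximation by $R=P/Q$, with $P\in\mathcal P$, $Q\in\mathcal Q$ and $Q>0$ on $T$, subject to arbitrary bounds $l\le R\le u$ on $T$. The classical linearization [4, Chapter 5] carries the preceding results over.

**THEOREM 7.** *Let $R^*=P^*/Q^*$ be feasible with error $\tau>0$, and put $V=\mathcal P+R^*\mathcal Q$. Then $R^*$ is optimal if and only if zero is a best approximation to $f-R^*$ from*

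$$\{q\in V:\ l-R^*\le q\le u-R^*\}.$$

*In particular, Theorem 3 characterizes $R^*$ whenever $T\subset\mathbb R$ and $V$ is weak Chebyshev. For ordinary rational functions on an interval, with $l\le f\le u$, an optimal $R^*$ is the only solution.*

*Proof.* Given a feasible $R=P/Q$, put $q=\delta(P-R^*Q)\in V$, with $0<\delta Q\le1$ on $T$. Then
$$R^*+q=R^*+\delta Q\,(R-R^*).$$

Conversely, given $q=P-R^*Q\in V$, for small $\lambda>0$ we have

$$\frac{P^*+\lambda P}{Q^*+\lambda Q}=R^*+\theta q,\qquad \theta=\frac{\lambda}{Q^*+\lambda Q}\in(0,1].$$

In each direction the new function is a pointwise convex combination of $R^*$ and the given competitor, with positive weight on the competitor. This preserves the bounds, and it preserves each of the inequalities "error $\le\tau$" and "error $<\tau$". The equivalence follows.

For ordinary rational functions, write $R^*$ in lowest terms. Then $V$ consists of all polynomials up to a certain degree divided by $Q^*$ [4, Chapter 5]. It is therefore a Haar space on a slightly larger interval. The linear problem has only one solution, trivially if $d=0$ and by Theorem 4 otherwise. So any optimal $R$ gives $q=0$, that is, $R=R^*$. Q.E.D.

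## 6. Conclusions

For weak Chebyshev spaces, the effect of arbitrary bounds on the signs in an alternation is recorded by one integer-valued function, $\rho$. Together with the dimensions of the gap spaces, it replaces the convex hull test of [7] by a count, and no constraint qualification is needed. The same count handles the derivative constraints of Theorem 5.

The rule does not cover general bounds on intermediate derivatives at interior points, such as monotonicity for polynomials of degree three or more. For those problems this paper gives only the convex hull criterion of Theorem 1. Theorem 6 shows that even one such bound can make optimality depend on the distances between the active points.
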